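# Fast rates for all scalarizations in semi-supervised multi-objective learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegel, So, Park and Yang showed that pseudo-labeling learns the trade-offs between $K$ tasks in a large class $\mathcal G$, with a number of labels governed by smaller, task-specific classes. Their fast, localized rate covers only linear scalarizations, and its adaptive form needs a norm-equivalence assumption. We remove both restrictions. A calibrated version of pseudo-labeling keeps the fast rate in the complexity of every model class, simultaneously for all scalarizations. With $n$ labels per task, non-linearity adds only a term $\sqrt{K/n}$ that does not depend on the classes. We prove that this term is optimal up to a constant for Tchebycheff scalarizations. For $\ell_p$ scalarizations it falls to $\min\{\sqrt{K/n},pK/n\}$, up to a logarithm, and this is also optimal. Finally, we show that localizing along the whole Pareto set has an unavoidable logarithmic cost, which is paid in unlabeled data.

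## 1 Introduction

In *multi-objective learning*, one model must serve $K$ prediction tasks that may conflict. A preference among the tasks is expressed by a scalarization $s$ of the excess risks $\mathcal E_1,\dots,\mathcal E_K$. The learner's goal is to solve

$$\min_{g\in\mathcal G}\ \mathcal T_s(g):=s\big(\mathcal E_1(g),\dots,\mathcal E_K(g)\big)$$

from data, for a whole family of scalarizations at once.

Wegel, So, Park and Yang [1] studied this problem for Bregman losses, when the Bayes predictor of task $k$ lies in a small class $\mathcal H_k$ and unlabeled data is available. For classes of dimensions $d_{\mathcal H}$ and $d_{\mathcal G}$, their bound for general scalarizations needs $d_{\mathcal H}/\varepsilon^4$ labeled and $d_{\mathcal G}/\varepsilon^2$ unlabeled samples per task. Their main result [1, Theorem 2] lowers this to $d_{\mathcal H}/\varepsilon$ and $d_{\mathcal G}/\varepsilon$ for convex problems, but only when $s$ is linear. They leave open the extension to other scalarizations, and whether the adaptive form of the bound really needs their norm-equivalence assumption.

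The restriction to linear $s$ excludes the worst-case objective, among others. For such objectives, the related bounds in [2, 3] scale as the square root of the dimension over the sample size when the tasks conflict. We therefore ask:

> *Does a non-linear trade-off force the learner to pay the slow rate in the complexity of the model classes?*

We show that it does not. Our contributions are the following.

- We prove a localized bound for **all scalarizations** (Theorem 2). It needs $O(d_{\mathcal H}/\varepsilon+K/\varepsilon^2)$ labeled and $\widetilde O(d_{\mathcal G}/\varepsilon)$ unlabeled samples per task, and fewer labels when $s$ is smooth. It extends to non-convex $\mathcal G$ if averages of models are allowed (Theorem 3).
- For linear scalarizations, we prove an adaptive bound **without norm equivalence** (Theorem 1). Each scalarization pays only for the complexity of $\mathcal G$ around its own minimizer.
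- Our bounds contain two terms that are absent from [1, Theorem 2], one for non-linearity and one for simultaneous localization. We prove that **both are necessary** (Propositions 1 and 2). The second result also shows that [1, Theorem 2] fails at any fixed small failure probability.

The reason for the improvement is that the linear solutions already approximate the Pareto set at the fast rate. It remains to decide which linear weights belong to a given $s$. That problem has only $K$ parameters and can be solved on held-out labels.

## 2 Semi-supervised multi-objective learning

### 2.1 The tasks and pseudo-labeling

Task $k\in[K]$ has a distribution $P^k$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y\subseteq\mathbb R^q$ convex, and a Bregman loss

$$\ell_k(y,y')=\phi_k(y)-\phi_k(y')-\langle\nabla\phi_k(y'),y-y'\rangle .$$

We assume that $f_k^\star=\mathbb E[Y^k\mid X^k=\cdot\,]$ belongs to a known class $\mathcal H_k\subseteq\mathcal G$. By [4], see also [1, Lemma 1], the excess risk is

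$$\mathcal E_k(g):=\mathbb E\big[\ell_k(Y^k,g(X^k))-\ell_k(Y^k,f_k^\star(X^k))\big]=\mathbb E\,\ell_k\big(f_k^\star(X^k),g(X^k)\big).$$

We observe $n_k$ labeled samples and $N_k$ unlabeled samples $\widetilde X_i^k$ from task $k$, all independent, and we put $N=\max_kN_k$. The algorithm PL-MOL of [1] first computes an empirical risk minimizer $\hat h_k\in\mathcal H_k$. It then minimizes $s(\hat d_1(g),\dots,\hat d_K(g))$ over $\mathcal G$, where

$$\hat d_k(g)=\frac1{N_k}\sum_{i=1}^{N_k}\ell_k\big(\hat h_k(\widetilde X_i^k),g(\widetilde X_i^k)\big).$$

For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^K$, let $\mathcal T_\lambda=\sum_k\lambda_k\mathcal E_k$. We write $g_\lambda$ for its minimizer over $\mathcal G$, and $\hat g_\lambda$ for the corresponding output of PL-MOL. We also write $\|f\|_k^2=\mathbb E\|f(X^k)\|_2^2$ and $\|f\|_\lambda^2=\sum_k\lambda_k\|f\|_k^2$. Throughout, we assume that minimizers exist and that suprema can be taken over countable subclasses.

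### 2.2 Scalarizations and their curvature

A *scalarization* is a positively homogeneous map $s:\mathbb R^K\to\mathbb R$ with $|s(u)-s(v)|\le s(|u-v|)$. This is the most general class considered in [1]. Absolute values and inequalities of vectors are coordinatewise, and we exclude the trivial case $s(\mathbf 1)=0$.

The main examples are the *weighted $\ell_p$ scalarizations* $s(v)=\|(c_kv_k)_k\|_p$ with $c_k\ge0$. On $\mathbb R_+^K$ they are linear for $p=1$ and Tchebycheff for $p=\infty$.

Let $\partial s(u)$ be the subdifferential of $s|_{\mathbb R_+^K}$. The *curvature* $\kappa_s$ is the smallest $\kappa\ge0$ such that

$$s(v)\le\langle w,v\rangle+\kappa\sum_kw_k\frac{(u_k-v_k)^2}{u_k}\qquad\text{for all }u>0,\ 0\le v\le u,\ w\in\partial s(u).\tag{1}$$

We set $\kappa_s=\infty$ if there is no such $\kappa$.

**Lemma 1.** *Let $s$ be a scalarization.*

*(a) On $\mathbb R_+^K$, $s$ is subadditive, convex and non-decreasing. If $u>0$ and $w\in\partial s(u)$, then $w\ge0$, $\langle w,u\rangle=s(u)>0$, and $\langle w,v\rangle\le s(v)$ for all $v\ge0$.*

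*(b) For every continuous $U:\Delta\to(0,\infty)^K$, there are $\lambda\in\Delta$ and $w\in\partial s(U(\lambda))$ with $\lambda=w/\|w\|_1$.*

*(c) A weighted $\ell_p$ scalarization has $\kappa_s\le p-1$.*

### 2.3 Assumptions and critical radii

**Assumption 1 (Losses).** Each loss satisfies $\frac\mu2\|y-y'\|_2^2\le\ell_k(y,y')\le B$ and is $L$-Lipschitz in $y'$. Each $\nabla\phi_k$ is $\nu$-Lipschitz.

**Assumption 2 (Shape and strong convexity on $\Lambda\subseteq\Delta$).** Each $\mathcal H_k-f_k^\star$ is star-shaped around zero, and $\mathcal G$ is convex. For some $\gamma>0$ and all $\lambda\in\Lambda$, the map $\mathcal T_\lambda-\gamma\|\cdot\|_\lambda^2$ is convex on $\mathcal G$.

Both follow from Assumptions 1 and 2 of [1]. They imply that $\mathcal Y$ has diameter at most $D:=\sqrt{2B/\mu}$. Comparing $g_\lambda$ with $g_\lambda+t(g-g_\lambda)$ and letting $t\downarrow0$ gives

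$$\mathcal T_\lambda(g)-\mathcal T_\lambda(g_\lambda)\ge\gamma\|g-g_\lambda\|_\lambda^2\qquad(g\in\mathcal G,\ \lambda\in\Lambda).\tag{2}$$

The constants in $C$ and $\lesssim$ depend only on $\mu,B,L,\nu,\gamma$.

Let $\mathfrak R_n^k(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_{i\le n}\langle\sigma_i,f(X_i^k)\rangle|$, where the $\sigma_i$ are independent and uniform on $\{\pm1\}^q$. The critical radius of a class $\mathcal F$ at $f\in\mathcal F$ is

$$\mathfrak r_{k,n}(\mathcal F,f)=\inf\Big\{r\ge n^{-1/2}:\ \mathfrak R_n^k\big(\{g-f:g\in\mathcal F,\ \|g-f\|_k\le r\}\big)\le r^2\Big\}.$$

We put $\mathfrak l_k=\mathfrak r_{k,n_k}(\mathcal H_k,f_k^\star)$ and $\mathfrak u_k(g)=\mathfrak r_{k,N_k}(\mathcal G,g)$.

The adaptive bound in [1] uses the radius $\mathfrak u_k^\cup$ of the union $\bigcup_{\lambda\in\Lambda}(\mathcal G-g_\lambda)$, which is at least $\sup_{\lambda\in\Lambda}\mathfrak u_k(g_\lambda)$. Without norm equivalence, [1] further maximizes this radius over all possible Bayes predictors.

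## 3 Motivating calibration: Two hardness results

### 3.1 Lower bounds

Both lower bounds use the square loss on $[-1,1]$, and both satisfy Assumptions 1 and 2 of [1]. Their constants are universal. The first says that non-linearity has a cost even with unlimited unlabeled data.

**Proposition 1 (Cost of non-linearity).** *Let $n\ge K\ge2$ and $p\in[1,\infty]$. Let $\mathcal G=\mathcal H_k$ consist of all $[-1,1]$-valued functions on $K-1$ points. Consider any learner that knows the marginals and has $n$ labeled samples per task. There is an instance on which, with probability at least $1/3$, its output $\tilde g_s$ for some weighted $\ell_p$ scalarization satisfies*

$$\mathcal T_s(\tilde g_s)-\inf_{\mathcal G}\mathcal T_s\ \ge\ c\,s(\mathbf 1)\min\Big\{\sqrt{K/n},\ pK/n\Big\}.$$

The second says that critical radii alone do not control the error, even for linear scalarizations.

**Proposition 2 (Cost of simultaneous localization).** *Let $K\ge2$ and $N\ge CK$. There are a polytope $\mathcal G$, singletons $\mathcal H_k=\{f_k^\star\}$, a finite set $\Lambda\subset\Delta$, and a family of instances with $(\mathfrak u_k^\cup)^2\le16K/N$ for all $k$, such that the following holds. For any learner with $N$ labeled and $N$ unlabeled samples per task, there is an instance on which, with probability at least $1/3$, its outputs satisfy*

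$$\max_{\lambda\in\Lambda}\big[\mathcal T_\lambda(\tilde g_\lambda)-\mathcal T_\lambda(g_\lambda)\big]\ \ge\ c\,\frac KN\log\frac NK .$$

### 3.2 A calibrated pseudo-labeling algorithm

PL-MOL itself does not attain the rate we seek. Take two tasks with square loss and known uniform marginals on $[d]$, and let $n\ge d$. Let $Y^1$ be a fair sign and $Y^2=1$, and set $\mathcal H_1=\mathcal G=[0,1]^d$ and $\mathcal H_2=\{1\}$.

For $s=\max$, the optimal value is $1/4$. PL-MOL returns $(1+\hat h_1)/2$, whose excess trade-off is at least $\frac1{2d}\sum_j\hat h_1(j)$. With probability at least $1/3$, point $j$ receives between $1$ and $4n/d$ labels, and $\hat h_1(j)$ is the positive part of their mean. By Khintchine's inequality, the expected excess is $\Omega(\sqrt{d/n})$. The bias of $\hat h_1$ shifts the balance between the tasks, so we set that balance with true labels.

Suppose that $m$ further labeled samples per task are held out. Put

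$$\tau=\frac{K+\log(1/\delta)}m,\qquad J=\lceil\log_2(1/\tau)\rceil .$$

We assume $\tau\le1/2$, since otherwise our bounds hold for any output.

For $j\in[J]$, let $A_j\subset\Delta$ be a $2^{-j}$-net in $\ell_1$ with $|A_j|\le(3\cdot2^j)^K$. For $a\in A_J$, let $a^{(j)}$ be a nearest point of $A_j$, so that $a^{(J)}=a$. For $\lambda\in\Delta$, let $\pi_\lambda$ be the distribution on $A_J$ with

$$\pi_\lambda(a)\propto\big(2^{1-J}-\|\lambda-a\|_1\big)_+ .$$

It depends continuously on $\lambda$.

For predictors $g,g'$, let $Z_i=\ell_k(Y_i,g(X_i))-\ell_k(Y_i,g'(X_i))$ on the held-out sample of task $k$. Define the upper confidence bound

$$I_k(g,g';x)=\frac1m\sum_iZ_i+2\Big(\frac xm\sum_iZ_i^2\Big)^{1/2}+3Bx .$$

**Algorithm 1 (Calibrated pseudo-labeling).**

1. Run PL-MOL to obtain the $\hat h_k$, and $\hat g_a$ for all $a\in A_1\cup\dots\cup A_J$.
2. For $a\in A_J$ and $k\in[K]$, reading $\hat g_{a^{(0)}}$ as $\hat h_k$, compute
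$$U_k(a)=\tau\vee\min\Big\{I_k(\hat g_a,\hat h_k;10J\tau),\ \sum_{j=1}^JI_k(\hat g_{a^{(j)}},\hat g_{a^{(j-1)}};10j\tau)\Big\}.$$
Set $\bar U(\lambda)=\sum_a\pi_\lambda(a)U(a)$.
3. For each $s$, find $\lambda\in\Delta$ and $w\in\partial s(\bar U(\lambda))$ with $\lambda=w/\|w\|_1$. Return $\tilde g_s=\sum_a\pi_\lambda(a)\hat g_a$.

Step 3 has a solution by Lemma 1(b). The algorithm does not need to know the critical radii.

## 4 Sample complexity upper bounds

### 4.1 A pointwise localized bound for linear scalarizations

Define

$$\varepsilon_k(\lambda)=1\wedge\Big[\mathfrak l_k^2+\mathfrak u_k(g_\lambda)^2+\min\Big\{\mathfrak u_k(g_\lambda)^2,\frac K{N_k}\Big\}\log(eN)+\Big(\frac1{n_k}+\frac1{N_k}\Big)\log\frac{eK}\delta\Big].\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold for a set $\Lambda\subseteq\Delta$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, PL-MOL satisfies*

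$$\mathcal T_\lambda(\hat g_\lambda)-\mathcal T_\lambda(g_\lambda)\lesssim\sum_k\lambda_k\varepsilon_k(\lambda)\qquad\text{for all }\lambda\in\Lambda.$$

**Proof outline.** Around one fixed center, the pseudo-labels change differences of losses by a product of two small factors. Hence the error of $\hat h_k$ enters only through its square. We then take a union bound over deterministic centers that approximate the Pareto set. Covering the weights gives the term $K/N_k$ in (3). Covering the low-complexity part of $\mathcal G$, by Sudakov minoration, gives the other term of the minimum. The proof is in Appendix A.4.

### 4.2 A localized bound for all scalarizations

Our main result uses the vector $\boldsymbol\varepsilon$ with entries $\varepsilon_k=\sup_{\lambda\in\Delta}\varepsilon_k(\lambda)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\Lambda=\Delta$, and let $\delta\in(0,1)$. The outputs of Algorithm 1 lie in $\mathcal G$. With probability at least $1-\delta$, simultaneously for all scalarizations $s$,*

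$$\mathcal T_s(\tilde g_s)-\inf_{\mathcal G}\mathcal T_s\ \lesssim\ s(\boldsymbol\varepsilon)+s(\mathbf 1)\min\Big\{\sqrt\tau,\ (1+\kappa_s)\,\tau\log\frac e\tau\Big\},\qquad\tau=\frac{K+\log(1/\delta)}m .$$

With a total of $n$ labels per task, we take $n_k=m=n/2$. Since $\mathfrak R^k_{n/2}\le2\mathfrak R^k_n$, this split at most doubles $\mathfrak l_k$.

**Proof outline.** The vector $\bar U(\lambda)$ bounds the excess risks of $\tilde g_s$ from above, apart from the fast term $\mathcal E_k(\hat h_k)$. The fixed-point condition makes $s$ agree with a linear scalarization at $\bar U(\lambda)$, and Theorem 1 applies to that scalarization.

Only the *$\lambda$-weighted average* of the confidence widths then matters. Individual widths may be larger, because a task with small weight barely constrains $g_\lambda$. Their weighted average is controlled by (2), and chaining bounds it by $\sqrt\tau$ plus the fast term, with no logarithm. If $\kappa_s$ is finite, the widths enter quadratically through (1). The proof is in Appendix A.5.

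### 4.3 Discussion of the bounds

**Optimality.** On the instances of Proposition 1, we have $\varepsilon_k\lesssim K/n$ for fixed $\delta$ and large $N_k=N$. There Theorem 2 is tight up to a constant for Tchebycheff scalarizations, and up to a factor $\log(en/K)$ for every $p$. On the instances of Proposition 2 with $N\ge K^2$, Theorem 1 is tight up to a constant.

**Relation to the theorem of Wegel et al.** The term with $\log(eN)$ in (3) does not appear in [1, Theorem 2], which is stated for "sufficiently small" $\delta$. On the instances of Proposition 2, that theorem gives the bound $O((K+\log(K/\delta))/N)$. It can therefore hold in general only when $\log(1/\delta)\gtrsim K\log(N/K)$. Conversely, when $\log(1/\delta)\ge K\log(eN)$, Theorem 1 implies both of its bounds up to constants, without norm equivalence.

The discrepancy comes from a contraction step applied to the pairs $(s,g)$. The loss difference between $g$ and the minimizer $g_s$ depends on $g_s$ as well as on $g-g_s$. Our proofs do not use [1, Theorem 2].

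**Non-convex classes.** Suppose that each $\ell_k(y,\cdot)-\gamma\|\cdot\|_2^2$ is convex, as it is for the square loss. Then convexity of $\mathcal G$ can be dropped if the output may be an average of models. We make two changes to Algorithm 1.

- For $a\in A_J$, replace $\hat g_a$ by the minimizer of $\sum_ka_k\hat d_k$ over all segments that join $\hat g_a$ to a point of $\mathcal G$. This is Audibert's star estimator [5].
- In Step 2, keep only the first entry of the minimum.

Let $\mathcal G^f$ consist of the convex combinations of $f$ and two elements of $\mathcal G$, and put

$$\varepsilon_k'=1\wedge\Big[\mathfrak l_k^2+\sup_{\lambda\in\Delta}\mathfrak r_{k,N_k}(\mathcal G^{g_\lambda},g_\lambda)^2+\frac{KJ}{N_k}+\Big(\frac1{n_k}+\frac1{N_k}\Big)\log\frac{eK}\delta\Big].$$

**Theorem 3.** *Let the losses be as just described and satisfy Assumption 1. Let each $\mathcal H_k-f_k^\star$ be star-shaped, and let $\mathcal G$ be arbitrary. With probability at least $1-\delta$, the outputs $\tilde g_s\in\operatorname{conv}\mathcal G$ of the modified algorithm satisfy, for all scalarizations $s$,*

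$$\mathcal T_s(\tilde g_s)-\inf_{\mathcal G}\mathcal T_s\lesssim s(\boldsymbol\varepsilon')+s(\mathbf 1)\min\big\{\sqrt{J\tau},\ (1+\kappa_s)J\tau\big\}.$$

## 5 Examples

### 5.1 Finite-dimensional classes

Let $q=1$. In a $d$-dimensional space of functions, Cauchy–Schwarz in an orthonormal basis gives

$$\mathfrak R_n^k(\{f:\|f\|_k\le r\})\le r\sqrt{d/n}.\tag{4}$$

So if $\mathcal H_k$ and $\mathcal G$ lie in spaces of dimensions $d_{\mathcal H}$ and $d_{\mathcal G}$, then $\mathfrak l_k^2\le d_{\mathcal H}/n_k$ and $\mathfrak u_k(g)^2\le d_{\mathcal G}/N_k$. Substituting in Theorem 2 gives the following.

**Corollary 1.** *For such classes, under the assumptions of Theorem 2 and for $\varepsilon\le1/2$,*

$$O\Big(\frac{d_{\mathcal H}}\varepsilon+\frac K{\varepsilon^2}\Big)\ \text{labeled}\quad\text{and}\quad O\Big(\frac{d_{\mathcal G}+K\log(Kd_{\mathcal G}/\varepsilon)}\varepsilon\Big)\ \text{unlabeled}$$

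*samples per task give excess trade-off at most $s(\varepsilon,\dots,\varepsilon)$ for all $s$, with probability $0.99$.*

For $K\ge2$, $d_{\mathcal H}\ge K-1$ and small $\varepsilon$, this label complexity is optimal in the worst case up to a constant. Proposition 1 gives the term $K/\varepsilon^2$. The single-task step of its proof, run on $d_{\mathcal H}$ points, gives $d_{\mathcal H}/\varepsilon$.

### 5.2 Non-parametric regression with Lipschitz functions

Take two tasks with square loss, each with $n$ labeled and $N$ unlabeled samples. Let $\mathcal H_k$ and $\mathcal G$ be the maps $[0,1]\to[0,1]$ with Lipschitz constants $1\le L_{\mathcal H}\le L_{\mathcal G}$. The standard entropy calculation [1, proof of Corollary 2] gives $\mathfrak l_k^2\lesssim(L_{\mathcal H}/n)^{2/3}$ and $\mathfrak u_k(g)^2\lesssim(L_{\mathcal G}/N)^{2/3}$.

At fixed confidence, Theorem 2 bounds the excess of every weighted $\ell_p$ trade-off with $s(\mathbf 1)\le1$ by a constant times

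$$(L_{\mathcal H}/n)^{2/3}+(L_{\mathcal G}/N)^{2/3}+\min\{n^{-1/2},\ p\log(n)/n\}.$$

For each fixed $p<\infty$ this is the rate of the linear case. For $p>1$, the bound available from [1] is $(L_{\mathcal H}/n)^{1/4}+(L_{\mathcal G}/N)^{1/2}$.

## 6 Related work

**Learning all trade-offs.** The closest work is [1], from which we take the setting and the first stage of our algorithm. Supervised slow rates appear in [6]. Cheng et al. [2] extend pseudo-labeling to diffusion models. They obtain square-root rates in both class complexities for general scalarizations, and faster rates for linear ones.

**Worst-case objectives.** Treating a worst-case objective as a game over linear weights is standard in multi-distribution learning [7]. For square loss and a convex class of dimension $d$, Agarwal and Zhang [3] bound the excess minimax regret by roughly $\sqrt{\mathrm{OPT}\cdot d/n}+d/n$, where $\mathrm{OPT}$ is the optimal value. They also prove an $n^{-1/2}$ lower bound for the worst-case risk of empirical robust optimization. Wang, Bühlmann and Guo [8] correct the plug-in bias of the weights that combine source models under one robust criterion. Our calibration step has the same purpose, for a general class $\mathcal G$ and all scalarizations at once.

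**Techniques.** Mansour et al. [9] fit models on a net of mixture weights and select among them with few labels, for domain adaptation. Our localization follows [10], in the offset form of [11]. Absorbing the pseudo-label error by strong convexity is familiar from learning with nuisance functions [12]. Empirical Bernstein bounds [13], variance-sensitive chaining [14] and the passage from local to global entropy [15] are also known tools.

**Comparison of sample complexities.** The table lists samples per task, up to logarithms. The first two rows do not need convexity, and the second concerns a different loss.

| Scalarizations | Result | Labeled | Unlabeled |
|---|---|---|---|
| all | [1, Thm. 1] | $d_{\mathcal H}/\varepsilon^4$ | $d_{\mathcal G}/\varepsilon^2$ |
| all (score matching) | [2] | $d_{\mathcal H}/\varepsilon^2$ | $d_{\mathcal G}/\varepsilon^2$ |
| linear | [1, Thm. 2]; Theorem 1 | $d_{\mathcal H}/\varepsilon$ | $d_{\mathcal G}/\varepsilon$ |
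| all | **Theorem 2** | $d_{\mathcal H}/\varepsilon+K/\varepsilon^2$ | $d_{\mathcal G}/\varepsilon$ |
| weighted $\ell_p$ | **Theorem 2** | $(d_{\mathcal H}+K\min\{p,1/\varepsilon\})/\varepsilon$ | $d_{\mathcal G}/\varepsilon$ |

## 7 Conclusion

Under the convexity assumptions of [1], the model classes enter the error of every trade-off only through their squared critical radii, and norm equivalence is unnecessary. Non-linearity costs at most $\sqrt{K/n}$, and this cannot be improved in general.

We do not know whether the logarithm in the bound for smooth scalarizations can be removed. Our results are also only statistical: the nets in Algorithm 1 are exponential in $K$, and an efficient method with the same guarantee remains open.

# Appendix

## A Proofs of the main results

Lemmas 2–4, used below, are stated and proved in Appendix B.

### A.1 Proof of Lemma 1

(a) The two defining properties show that $s$ is non-negative and subadditive on $\mathbb R_+^K$, hence convex there. If $v$ is a vertex of the box $[0,u]$, then $|v-u/2|=u/2$, so $s(v)\le2s(u/2)=s(u)$. Convexity extends this to the whole box, so $s$ is non-decreasing.

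Monotonicity gives $w\ge0$ and $s(u)\ge s(\mathbf 1)\min_ku_k>0$. The subgradient inequality at $0$ and at $2u$ gives $\langle w,u\rangle=s(u)$. At $v$ it then gives $\langle w,v\rangle\le s(v)$.

(b) On the compact set $U(\Delta)$, the subdifferential has compact graph, and its values are non-empty convex subsets of $\mathbb R_+^K\setminus\{0\}$. The normalization $w\mapsto w/\|w\|_1$ is continuous there and maps segments to segments. Kakutani's theorem therefore applies to $\lambda\mapsto\{w/\|w\|_1:w\in\partial s(U(\lambda))\}$.

(c) Let $p<\infty$. Put $\rho_k=(c_ku_k/s(u))^p$ and $t_k=v_k/u_k\in[0,1]$. Then $\sum_k\rho_k=1$ and $w_k=s(u)\rho_k/u_k$. Since $y-t\le y(1-t)$ for $y\le1$, every $t\in[0,1]$ satisfies

$$t^p-1-p(t-1)=p(p-1)\int_t^1y^{p-2}(y-t)\,dy\le p(p-1)(1-t)^2 .$$

Together with $x^{1/p}\le1+(x-1)/p$, this gives

$$\frac{s(v)}{s(u)}=\Big(\sum_k\rho_kt_k^p\Big)^{1/p}\le\sum_k\rho_kt_k+(p-1)\sum_k\rho_k(1-t_k)^2,$$

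which is (1) with $\kappa=p-1$. ∎

### A.2 Proof of Proposition 1

**The instances.** Put $d=K-1$ and index the tasks by $0,\dots,d$. Let $\eta=c_1\sqrt{d/n}$ for a small constant $c_1$, and let $\theta\in\{\pm1\}^d$. In task $0$, $X$ is uniform on $[d]$ and $Y\in\{\pm1\}$ has conditional mean $\eta\theta_X$. In task $j\ge1$, $X=j$ and $Y=1$. With the norm and inner product of the uniform distribution,

$$\mathcal E_0(g)=\|g-\eta\theta\|^2,\qquad\mathcal E_j(g)=(1-g_j)^2 .$$

The laws of the data have pairwise KL divergence at most $n\eta\log\frac{1+\eta}{1-\eta}\le3n\eta^2\le d/100$.

Let $\omega(t)=\min\{pt^2,t\}$, with $\omega(t)=t$ for $p=\infty$, and let $\varepsilon=c_2\,\omega(\eta)$ for a small constant $c_2$. Take $\theta,\theta'$ at Hamming distance at least $d/4$. Suppose that one family of outputs has excess at most $\varepsilon$ under both, for all the scalarizations used below. These all have $s(\mathbf 1)\le16$. We will show that $\omega(\eta)\le C\varepsilon$ for a universal $C$, which is a contradiction for small $c_2$. Lemma 4 then proves the proposition.

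**A single task.** The output for $s(v)=|v_0|$ is within $\sqrt\varepsilon$ of both $\eta\theta$ and $\eta\theta'$. As $\|\theta-\theta'\|\ge1$, we get

$$\eta^2\le4\varepsilon.\tag{5}$$

This settles $p\le2$. From now on let $p\ge2$.

**Power means.** Let $M_p(x,y)=(\alpha x^p+(1-\alpha)y^p)^{1/p}$, with $\alpha\in[\frac14,\frac34]$ and $x,y\in[0,64]$. We claim that

$$M_p(x,y)-M_1(x,y)\ge c\,\omega(|x-y|).\tag{6}$$

First let $\max(x,y)=1$ and $h=|x-y|>0$, and put $r=\min\{p,2/h\}\ge2$. Then $1-M_1\in[h/4,3h/4]$, so $M_1\ge4^{-h}$ and $M_1^{r-2}\ge1/16$. Taylor's theorem around $M_1$ gives

$$M_p-M_1\ge M_r-M_1\ge\frac{M_r^r-M_1^r}r\ge\frac14\cdot\frac{r-1}2M_1^{r-2}(1-M_1)^2\ge\frac{rh^2}{4096}.$$

Rescaling by $\max(x,y)\le64$ proves (6).

**The scalarizations.** For $z\in\{\frac14,\frac34\}^d$, define

$$\mathsf a^\theta(g)=\frac{\mathcal E_0(g)}{\|z\|^2},\qquad\mathsf b_j(g)=\frac{\mathcal E_j(g)}{(1-z_j)^2},\qquad\mathsf b=\frac1d\sum_j\mathsf b_j,\qquad\alpha=\frac{\|z\|^2}{\|z\|^2+3/16}.$$

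Then $\alpha\in[\frac14,\frac34]$ and $\mathsf a^\theta,\mathsf b_j\in[0,64]$. Consider the weighted $\ell_p$ trade-off

$$\mathcal T^\theta=\Big(\alpha(\mathsf a^\theta)^p+\frac{1-\alpha}d\sum_j\mathsf b_j^p\Big)^{1/p},$$

which is a maximum when $p=\infty$. Let $\mathcal L^\theta=\alpha\mathsf a^\theta+(1-\alpha)\mathsf b$. By Jensen's inequality and (6),

$$\mathcal T^\theta\ge\mathcal L^\theta+c\,\omega(|\mathsf a^\theta-\mathsf b|).$$

Since $z_j(1-z_j)=3/16$, completing the square shows that $\mathcal L^\theta$ is minimized at $g_j^\theta=z_j+(1-z_j)\eta\theta_j$, and that

$$\|g-g^\theta\|^2\le\mathcal L^\theta(g)-\mathcal L^\theta(g^\theta)\le16\|g-g^\theta\|^2 .$$

On the path $g=z+t(1-z)$, all $\mathsf b_j$ equal $(1-t)^2$. For $\eta\le1/16$, we have $\mathsf a^\theta\ge1\ge\mathsf b_j$ at $t=4\eta$, and the reverse at $t=-4\eta$. So $\mathsf a^\theta=\mathsf b_j$ for some $|t|\le4\eta$. At that point $\mathcal T^\theta=\mathcal L^\theta$ and $\|g-g^\theta\|\le4\eta$. Hence $\min\mathcal T^\theta\le\mathcal L^\theta(g^\theta)+256\eta^2$.

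It follows that every $g$ with excess at most $\varepsilon$ satisfies

$$\|g-g^\theta\|^2+c\,\omega\big(|\mathsf a^\theta(g)-\mathsf b(g)|\big)\le\varepsilon+256\eta^2.\tag{7}$$

**Separation.** We have $\langle\theta,\theta-\theta'\rangle\ge1/2$, so one of the choices $z=\frac12\pm\frac\theta4$ has $|\langle z,\theta-\theta'\rangle|\ge1/8$. Let $g$ be the output for this $z$. For small $c_1$, (7) gives $\|g-z\|\le1/32$, and so $|\langle g,\theta-\theta'\rangle|\ge1/16$. Therefore

$$|\mathsf a^\theta(g)-\mathsf a^{\theta'}(g)|=\frac{2\eta\,|\langle g,\theta-\theta'\rangle|}{\|z\|^2}\ge\frac\eta8 .$$

One of these two values differs from $\mathsf b(g)$ by at least $\eta/16$. Now (7) and (5) give $\omega(\eta)\le256\,\omega(\eta/16)\le C\varepsilon$. ∎

### A.3 Proof of Proposition 2

Put

$$R=K-1,\qquad d=\Big\lfloor\tfrac18\log_2\frac NR\Big\rfloor,\qquad M=2^d,\qquad\beta=\frac{Rd}{200N},\qquad\chi=M^2\sqrt\beta .$$

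As $N/R\to\infty$, we have $d\to\infty$, $\beta\to0$ and $d\chi\to0$. We take $N/R$ above a large universal constant.

**One block.** A block consists of two *heavy* points $a,b$ and $2d$ *rare* points $(i,\sigma)\in[d]\times\{\pm1\}$. For a function $g$ on it, write $\bar g=(g(a),g(b))$.

The curve $y(x)=x/(2-x)$ joins $(0,0)$ to $(1,1)$, and has $0\le y'\le2$ and $y''\ge1/2$. Choose points $v_z$ on it, for $z\in\{\pm1\}^d$, whose abscissae lie in $[\frac14,\frac12]$ and are at least $1/(4M)$ apart. They can be written as

$$v_z=\Big(\frac{2\rho_z}{1+2\rho_z},\frac{\rho_z}{1+\rho_z}\Big),\qquad\rho_z\in[\tfrac16,\tfrac12].$$

For $|t|\le\frac12$, define $g_{z,t}$ by $\bar g_{z,t}=v_z$ and $g_{z,t}(i,\sigma)=z_i\sigma/2+t$. Let $\mathcal G_0$ be the convex hull of these functions, the zero function, and the indicator of $\{a,b\}$. For every $g\in\mathcal G_0$ and every $z$, there is $|t|\le\frac12$ with

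$$\|g-g_{z,t}\|_\infty\le384M^2\|\bar g-v_z\|_2.\tag{8}$$

To see this, consider the height above the tangent at $v_z$. It is an affine, $3$-Lipschitz function of $\bar g$. It vanishes at the generators $g_{z,t}$ and is at least $1/(64M^2)$ at all the others. So the others have total weight at most $192M^2\|\bar g-v_z\|_2$ in any representation of $g$, which gives (8).

**The instances.** Take $R$ disjoint blocks and $\mathcal G=\mathcal G_0^R$. From now on $z=(z_j)_{j\le R}$ and $t=(t_j)_{j\le R}$, and $g_{z,t}$ is defined blockwise. For $\theta\in\{\pm1\}^{R\times d}$, let $Q_\theta$ give mass $(1+\theta_{ji}\sigma/2)/(2Rd)$ to the rare point $(i,\sigma)$ of block $j$.

- In task $0$, $Y=0$. The covariate follows $Q_\theta$ with probability $\beta$, and is otherwise uniform on the heavy points.
- In task $j\in[R]$, $Y=1$. The covariate is $a_j$ with probability $2/3$ and $b_j$ otherwise.

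The Bayes predictors are zero and the indicator of the heavy points, and both lie in $\mathcal G$. The laws of the data have pairwise KL divergence at most $2N\beta=Rd/100$.

Let $\Lambda$ consist of the weights $\lambda^z$ with $\lambda_j^z/\lambda_0^z=3(1-\beta)\rho_{z_j}/(2R)$. Then $\lambda_0^z\ge1/2$. Completing the square shows that, up to an additive constant, $\mathcal T_{\lambda^z}/\lambda_0^z$ equals

$$F_z^\theta(g)=H_z(g)+\beta\,\mathbb E_{Q_\theta}g^2 .$$

Here $H_z$ vanishes at every $g_{z,t}$, and

$$H_z(g)\ge\tfrac14\operatorname{dist}_z(g)^2,\qquad\operatorname{dist}_z(g)^2:=\frac1R\sum_j\|\bar g_j-v_{z_j}\|_2^2 .$$

Since $\min F_z^\theta\le\beta$, any $g$ with $F_z^\theta(g)\le\min F_z^\theta+\beta$ has $\operatorname{dist}_z(g)\le3\sqrt\beta$.

**The radii are small.** Each task $j\ge1$ is supported on two points, so $(\mathfrak u_j^\cup)^2\le2/N$ by (4).

For task $0$, let $r=4\sqrt{R/N}\le\sqrt\beta$, and suppose that $\|g-g_{\lambda^z}\|_0\le r$. Then $\operatorname{dist}_z(g)\le3\sqrt\beta+2r\le5\sqrt\beta$. Applying (8) in each block to $g$ and to $g_{\lambda^z}$ gives $g-g_{\lambda^z}=f_1+f_2$, where:

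- $f_1$ lies in the $3R$-dimensional space of functions that are constant on the rare points of each block;
- $f_2$ is supported on the $2Rd$ rare points, and $\|f_2\|_0\le C\chi\sqrt\beta\le r$.

Neither space depends on $z$. By (4), the local Rademacher complexity of the union over $z$ is at most

$$2r\sqrt{3R/N}+C\chi\sqrt\beta\sqrt{2Rd/N}\le(14+Cd\chi)R/N\le r^2 .$$

Thus $(\mathfrak u_0^\cup)^2\le16K/N$.

**Separation.** Let $m_j^\theta=\frac1{4d}\sum_iz_{ji}\theta_{ji}\in[-\frac14,\frac14]$. A direct calculation gives

$$\mathbb E_{Q_\theta}g_{z,t}^2=\frac1R\sum_j\Big[\tfrac14-(m_j^\theta)^2+(t_j+m_j^\theta)^2\Big].$$

Let $\theta,\theta'$ be at Hamming distance at least $Rd/4$, and take $z=\theta$. Suppose that $g$ minimizes both $F_z^\theta$ and $F_z^{\theta'}$ to within $\beta/1000$. Choose $t$ by (8). Comparing $g$ with $g_{z,-m^\theta}$ yields

$$\frac1R\sum_j(t_j+m_j^\theta)^2\le\frac1{1000}+C\chi<\frac1{256},$$

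and the same holds for $\theta'$ with the same $t$. This contradicts $\frac1R\sum_j(m_j^\theta-m_j^{\theta'})\ge1/8$.

By Lemma 4, on some instance the excess trade-off exceeds $\beta/2000$ for some $\lambda^z$, with probability at least $1/3$. ∎

### A.4 Proof of Theorem 1

Put $t=\log(6K/\delta)$, $\zeta_k=\mathfrak l_k^2+t/n_k+t/N_k$, and $\xi_k=\hat d_k-\mathcal E_k$. Write $\|\cdot\|_{k,\mathrm{emp}}$ for the empirical $L^2$ norm on the unlabeled sample of task $k$.

**Step 1: The pseudo-labels.** Apply Lemma 2 to the loss $\ell_k$ on $\mathcal H_k$, with center $f_k^\star$ and $\alpha=\mu/4$. The function $\hat h_k$ minimizes the empirical risk, and $\mathcal E_k(h)\ge\frac\mu2\|h-f_k^\star\|_k^2$. This gives the first bound in

$$e_k:=\mathcal E_k(\hat h_k)\lesssim\zeta_k,\qquad\|\hat h_k-f_k^\star\|_{k,\mathrm{emp}}^2\lesssim\zeta_k.\tag{9}$$

The second follows from Bernstein's inequality, conditionally on $\hat h_k$. For each $k$, (9) fails with probability at most $2e^{-t}$.

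**Step 2: One center.** Fix a deterministic class $\mathcal F$, a center $f\in\mathcal F$ with $\mathcal F-f$ star-shaped, and $x\ge0$. Let $\alpha$ be a fixed positive multiple of $\gamma$, and put

$$\varrho=\mathfrak r_{k,N_k}(\mathcal F,f)^2+x/N_k+\zeta_k .$$

We claim that outside an event of probability $2e^{-t-x}$, if (9) holds, then all $g\in\mathcal F$ satisfy

$$\big|\,\|g-f\|_{k,\mathrm{emp}}^2-\|g-f\|_k^2\,\big|\le\tfrac12\|g-f\|_k^2+C\varrho,\tag{10}$$

$$|\xi_k(g)-\xi_k(f)|\le\alpha\|g-f\|_k^2+C\varrho.\tag{11}$$

Inequality (10) is Lemma 2 for the $2D$-Lipschitz map $y'\mapsto\|y'-f(X)\|_2^2$. For (11), we use the pointwise identity

$$\ell_k(\hat h_k,g)-\ell_k(\hat h_k,f)=\ell_k(f_k^\star,g)-\ell_k(f_k^\star,f)-\langle\nabla\phi_k(g)-\nabla\phi_k(f),\hat h_k-f_k^\star\rangle .$$

The loss difference on the right has mean $\mathcal E_k(g)-\mathcal E_k(f)$. By Lemma 2, its empirical mean deviates from this by at most $\frac\alpha2\|g-f\|_k^2+C\varrho$. The empirical mean of the inner product is at most, in absolute value,

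$$\nu\|g-f\|_{k,\mathrm{emp}}\|\hat h_k-f_k^\star\|_{k,\mathrm{emp}}\le\tfrac\alpha3\|g-f\|_{k,\mathrm{emp}}^2+C\zeta_k .$$

Together with (10), this proves (11).

**Step 3: Two families of centers.** For each $k$, we apply Step 2 with $\mathcal F=\mathcal G$ and $\alpha=\gamma/4$ to two deterministic families of pairs $(f,x)$.

*First family.* Fix a $1/N$-net of $\Delta$ with at most $(3N)^K$ points. Partition $\Lambda$ by the nearest net point and by the $K$ integers $\lfloor\log_2(1\wedge\mathfrak u_k(g_\lambda))\rfloor$. There are at most $(6N^2)^K$ cells. Pick a representative $a$ of each cell, and use $f=g_a$ and $x=K\log(6N^2)$.

If $a$ represents $\lambda$ and $\mathfrak u_k(g_\lambda)<1$, then $\mathfrak u_k(g_a)\le2\mathfrak u_k(g_\lambda)$. By (2) and the optimality of $g_a$,

$$\gamma\|g_a-g_\lambda\|_\lambda^2\le\sum_k(\lambda_k-a_k)\big(\mathcal E_k(g_a)-\mathcal E_k(g_\lambda)\big)\le2B/N.\tag{12}$$

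*Second family.* For each integer $i\ge0$, let $\mathcal N_i$ be the net of Lemma 3 for $u=2^iN_k^{-1/2}$. Use each of its points with

$$x=\log|\mathcal N_i|+i+1\lesssim N_ku^2\log(eN).$$

Choosing $u\in[\mathfrak u_k(g_\lambda),2\mathfrak u_k(g_\lambda))$, we find for every $\lambda$ a center $f$ with

$$\|f-g_\lambda\|_k^2+\mathfrak u_k(f)^2+x/N_k\lesssim\mathfrak u_k(g_\lambda)^2\log(eN).$$

Each family has $\sum e^{-x}\le1$. So (9) and (11) hold for all tasks and centers with probability at least $1-6Ke^{-t}=1-\delta$.

**Putting everything together.** Fix $\lambda$, with representative $a$. We claim that for every $k$,

$$\xi_k(g_\lambda)-\xi_k(\hat g_\lambda)\le\tfrac\gamma2\|\hat g_\lambda-g_\lambda\|_k^2+\gamma\|g_a-g_\lambda\|_k^2+C\varepsilon_k(\lambda).\tag{13}$$

If $\varepsilon_k(\lambda)=1$, this holds because $|\xi_k|\le B$. Otherwise, apply (11) to $g_\lambda$ and to $\hat g_\lambda$ with a common center $f$. This bounds the left side by

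$$\tfrac\gamma2\|\hat g_\lambda-g_\lambda\|_k^2+\gamma\|f-g_\lambda\|_k^2+C\varrho .$$

Take $f=g_a$ if $K/N_k\le\mathfrak u_k(g_\lambda)^2$, and the center from the second family if not. Either choice gives (13).

By the optimality of $\hat g_\lambda$, the excess $\mathcal T_\lambda(\hat g_\lambda)-\mathcal T_\lambda(g_\lambda)$ is at most the $\lambda$-average of the left side of (13). By (2), the first term on the right contributes at most half of that excess. By (12), the second contributes at most $2B/N\le2B\min_k\varepsilon_k(\lambda)$. Rearranging proves the theorem. ∎

### A.5 Proof of Theorem 2

Condition on the data of Step 1 of Algorithm 1. We work on the event from the proof of Theorem 1, at level $\delta/2$. On it, $e=(e_k)_k$ satisfies $e\lesssim\boldsymbol\varepsilon$. For every net point $a$ and every $\lambda\in\Delta$, we also have

$$\mathcal T_\lambda(\hat g_a)-\mathcal T_\lambda(g_\lambda)\le\mathcal T_a(\hat g_a)-\mathcal T_a(g_\lambda)+B\|a-\lambda\|_1\lesssim\langle\lambda,\boldsymbol\varepsilon\rangle+\|a-\lambda\|_1,\tag{14}$$

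where we used $\mathcal T_a(g_\lambda)\ge\mathcal T_a(g_a)$ and $\varepsilon_k\le1$.

**Step 1: The confidence bounds are valid.** Fix $k,g,g',x$. The variables $Z_i$ lie in $[-B,B]$ and have mean $\mathcal E_k(g)-\mathcal E_k(g')$. Let $\sigma^2=\mathbb EZ_1^2\le L^2\|g-g'\|_k^2$ and $\hat\sigma^2=\frac1m\sum_iZ_i^2$. By Bernstein's inequality, with probability at least $1-4e^{-mx}$,

$$\Big|\frac1m\sum_iZ_i-\mathbb EZ_1\Big|\le\sigma\sqrt{2x}+\tfrac23Bx,\qquad|\hat\sigma^2-\sigma^2|\le\tfrac12\sigma^2+\tfrac43B^2x .$$

The first deviation is then at most $2\hat\sigma\sqrt x+3Bx$. Hence

$$0\le I_k(g,g';x)-\big(\mathcal E_k(g)-\mathcal E_k(g')\big)\lesssim\sqrt x\,\|g-g'\|_k+x.\tag{15}$$

For each task, the algorithm evaluates at most $2(3\cdot2^j)^{2K}\le2e^{4Kj}$ distinct pairs at level $x=10j\tau$. So (15) holds for all of them, except with probability

$$8K\sum_{j\ge1}e^{4Kj}e^{-10j(K+\log(1/\delta))}\le\delta/2 .$$

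Put $V_k(a)=(\mathcal E_k(\hat g_a)-e_k)_+$ and $b_k(a)=U_k(a)-V_k(a)$. The differences of excess risks telescope along the chain, so $b_k(a)\ge0$. The two entries of the minimum in Algorithm 1 give

$$b_k(a)\lesssim\sqrt{J\tau V_k(a)}+e_k+J\tau,\tag{16}$$

$$b_k(a)\lesssim\sqrt\tau+\sum_{j=2}^J\sqrt{j\tau}\,\|\hat g_{a^{(j)}}-\hat g_{a^{(j-1)}}\|_k+J^2\tau.\tag{17}$$

For (16), we used $\|\hat g_a-\hat h_k\|_k^2\lesssim\mathcal E_k(\hat g_a)+e_k\le V_k(a)+2e_k$. None of these events depends on $s$.

**Step 2: Reduction to a linear scalarization.** Fix $s$, and let $\lambda,w$ be chosen by the algorithm. Write $\bar U,\bar V,\bar b$ for the averages of $U(a),V(a),b(a)$ under $\pi_\lambda$. By Lemma 1(a), $\|w\|_1\le s(\mathbf 1)$ and $\langle w,\boldsymbol\varepsilon\rangle\le s(\boldsymbol\varepsilon)$.

Assumption 2 at the vertices of $\Delta$ makes each $\mathcal E_k$ convex on $\mathcal G$. Thus $\mathcal E_k(\tilde g_s)\le\bar V_k+e_k$, and

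$$\mathcal T_s(\tilde g_s)\le s(e)+\langle w,\bar V\rangle+\Gamma,\qquad\Gamma:=s(\bar V)-\langle w,\bar V\rangle .$$

Every $a$ in the support of $\pi_\lambda$ has $\|a-\lambda\|_1\le2^{1-J}\le2\tau$. Moreover, $\|w\|_1\mathcal T_\lambda\le\mathcal T_s$ by Lemma 1(a). Since $V_k(a)\le\mathcal E_k(\hat g_a)$, (14) gives

$$\langle w,\bar V\rangle\le\inf_{\mathcal G}\mathcal T_s+C\big(s(\boldsymbol\varepsilon)+s(\mathbf 1)\tau\big).$$

It remains to bound $\Gamma$.

**Step 3: General scalarizations.** We have $s(\bar V)\le s(\bar U)=\langle w,\bar U\rangle$, so $\Gamma\le\langle w,\bar b\rangle$. For $a$ in the support of $\pi_\lambda$, we have $\|a^{(j)}-\lambda\|_1\le3\cdot2^{-j}$. Hence (2) and (14) give

$$\|\hat g_{a^{(j)}}-g_\lambda\|_\lambda^2\lesssim\langle\lambda,\boldsymbol\varepsilon\rangle+2^{-j}.$$

Average (17) over $k$, using $\sum_k\lambda_k\|\cdot\|_k\le\|\cdot\|_\lambda$:

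$$\langle\lambda,b(a)\rangle\lesssim\sqrt\tau+\sum_{j=2}^J\sqrt{j\tau}\Big(2^{-j/2}+\sqrt{\langle\lambda,\boldsymbol\varepsilon\rangle}\Big)+J^2\tau\lesssim\sqrt\tau+\langle\lambda,\boldsymbol\varepsilon\rangle+J^3\tau .$$

Since $J^3\tau\lesssim\sqrt\tau$, we obtain $\Gamma\lesssim s(\boldsymbol\varepsilon)+s(\mathbf 1)\sqrt\tau$.

**Step 4: Finite curvature.** By (16), Jensen's inequality and $\bar V\le\bar U$, there is a constant $C_0$ with

$$\bar b_k\le C_0\sqrt{J\tau\bar U_k}+C_0(e_k+J\tau).$$

Define $v_k=\max\{\bar V_k,\ \bar U_k-C_0\sqrt{J\tau\bar U_k}\}$. Then

$$\bar V\le v\le\bar U,\qquad v_k\le\bar V_k+C_0(e_k+J\tau),\qquad\frac{(\bar U_k-v_k)^2}{\bar U_k}\le C_0^2J\tau .$$

By monotonicity and (1),

$$s(\bar V)\le s(v)\le\langle w,\bar V\rangle+C_0s(e)+(C_0+\kappa_sC_0^2)\,s(\mathbf 1)J\tau .$$

So $\Gamma\lesssim s(\boldsymbol\varepsilon)+s(\mathbf 1)(1+\kappa_s)J\tau$. As $J\lesssim\log(e/\tau)$, Steps 2–4 prove the theorem. ∎

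### A.6 Proof of Theorem 3

Fix $a\in A_J$. Let $F=\sum_ka_k\hat d_k$ and $|\cdot|^2=\sum_ka_k\|\cdot\|_{k,\mathrm{emp}}^2$, so that $F-\gamma|\cdot|^2$ is convex. Let $g^0$ be the minimizer of $F$ over $\mathcal G$, let $\hat g_a$ be the star estimator, and put $S=F(g_a)-F(\hat g_a)$.

The function $\hat g_a$ minimizes $F$ on the segment joining it to $g^0$. Hence

$$S\ge F(g^0)-F(\hat g_a)\ge\gamma|g^0-\hat g_a|^2 .$$

Comparing $\hat g_a$ with $(g^0+g_a)/2$ gives $S\ge\frac\gamma4|g^0-g_a|^2$. By the triangle inequality, $S\ge\frac\gamma9|\hat g_a-g_a|^2$; compare [11]. Therefore

$$\mathcal T_a(\hat g_a)-\mathcal T_a(g_a)\le\sum_ka_k\Big[\xi_k(g_a)-\xi_k(\hat g_a)-\tfrac\gamma9\|\hat g_a-g_a\|_{k,\mathrm{emp}}^2\Big].$$

The class $\mathcal G^{g_a}$ is deterministic, contains $\hat g_a$, and is star-shaped around $g_a$. Apply (10) and (11) to it with $\alpha=\gamma/18$ and $x=\log|A_J|\lesssim KJ$, at level $\delta/2$. Each bracket is also at most $2B$, so it is at most $C\varepsilon_k'$, simultaneously for all $a\in A_J$.

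Thus (14) holds on $A_J$ with $\boldsymbol\varepsilon'$. Inequality (16) and Steps 2 and 4 of Appendix A.5 apply unchanged, because each $\mathcal E_k$ is convex on $\operatorname{conv}\mathcal G$. In place of Step 3, (16) gives

$$\Gamma\le\langle w,\bar b\rangle\lesssim s(e)+s(\mathbf 1)\sqrt{J\tau}.\qquad∎$$

## B Auxiliary results

We use three published inequalities. Here $P_n$ denotes an empirical mean over $n$ independent samples from $P$.

- **Talagrand's inequality [16].** Let $Z=\sup_\psi|(P_n-P)\psi|$, over functions with $|\psi|\le b$ and variance at most $\sigma^2$. With probability at least $1-e^{-x}$, $Z\le2\mathbb EZ+\sigma\sqrt{2x/n}+3bx/n$.
- **Vector contraction [17].** If the $\psi_i$ are $L'$-Lipschitz in the Euclidean norm and the $\epsilon_i$ are independent signs, then $\mathbb E\sup_g\sum_i\epsilon_i\psi_i(g(x_i))\le\sqrt2L'\,\mathbb E\sup_g\sum_i\langle\sigma_i,g(x_i)\rangle$.
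- **Sudakov minoration for signs [18].** Let $t_1,\dots,t_M$ be vectors with $\|t_i-t_j\|_2\ge a$ for $i\ne j$ and $\|t_i\|_\infty\le b$. For a uniform sign vector $\sigma$ and a universal $c>0$, $\mathbb E\max_i\langle\sigma,t_i\rangle\ge c\min\{a\sqrt{\log M},a^2/b\}$.

If $\mathcal F-f$ is star-shaped, rescaling shows that its local Rademacher complexity at radius $r$, divided by $r$, is non-increasing. Consequently, for $r>r_*:=\mathfrak r_{k,n}(\mathcal F,f)$,

$$\mathfrak R_n^k\big(\{g-f:g\in\mathcal F,\ \|g-f\|_k\le r\}\big)\le r\,r_*.\tag{18}$$

**Lemma 2 (Localization at one center).** *Let $\mathcal F$ be a class of $\mathcal Y$-valued functions with $\mathcal F-f$ star-shaped. Let $\psi_g=\psi(X^k,Y^k,g(X^k))$, where $\psi$ is $L'$-Lipschitz in its last argument. For $\alpha>0$ and $t\ge0$, with probability at least $1-e^{-t}$, all $g\in\mathcal F$ satisfy*

$$|(P_n-P)(\psi_g-\psi_f)|\le\alpha\|g-f\|_k^2+C_{\alpha,L',D}\,(r_*^2+t/n).$$

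*Proof.* Let $Z(r)$ be the supremum of the left side over $\|g-f\|_k\le r$. Symmetrization, contraction and (18) give $\mathbb EZ(r)\le4\sqrt2L'rr_*$ for $r>r_*$. The absolute value costs only a factor of two, because the class contains $\psi_f-\psi_f=0$.

Put $r_j^2=2^j(r_*^2+t/n)$. For each $j\ge1$, apply Talagrand's inequality to $Z(r_j)$ with $\sigma=L'r_j$, $b=L'D$ and $x=t+j$. The failure probabilities sum to at most $e^{-t}$. Since $r_*^2\ge1/n$, we have $x/n\le jr_0^2$, and so

$$Z(r_j)\le C_{L',D}\big(2^{j/2}\sqrt j+j\big)r_0^2\le\tfrac\alpha2r_j^2+C_{\alpha,L',D}\,r_0^2 .$$

Given $g$, take the least $j\ge1$ with $\|g-f\|_k\le r_j$. Then $r_j^2\le2\|g-f\|_k^2+2r_0^2$, which proves the claim. ∎

**Lemma 3 (Covering the points of low complexity).** *Let $\mathcal G$ be convex, $n=N_k$ and $u\ge n^{-1/2}$. The set $\mathcal G_u=\{g\in\mathcal G:\mathfrak u_k(g)\le u\}$ contains a $C_1u$-net of itself in $\|\cdot\|_k$ of log-cardinality at most $Cnu^2\log(en)$. The constants depend only on $D$.*

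*Proof.* Let $f\in\mathcal G_u$, $r\ge C_1u$ and $M=\lceil\exp(C_2nu^2)\rceil$. Suppose that $g_1,\dots,g_M\in\mathcal G$ lie within $r$ of $f$ and are pairwise at least $r/2$ apart.

By Chernoff's bound, a given pair has squared empirical distance below $r^2/8$ with probability at most $\exp(-nr^2/(32D^2))$. If $C_1$ is large in terms of $C_2$ and $D$, then with probability at least $1/2$ no pair does. Apply Sudakov minoration to the vectors $((g_i-f)(X_l))_{l\le n}\in\mathbb R^{nq}$. Together with (18), it gives

$$nru\ge\frac c2\min\Big\{r\sqrt{\frac{n\log M}8},\frac{nr^2}{8D}\Big\}\ge\frac c2\,nru\,\min\Big\{\sqrt{\frac{C_2}8},\frac{C_1}{8D}\Big\}.$$

This is false if $C_2$, and then $C_1$, are chosen large enough.

Taking a maximal separated subset, we conclude that the part of $\mathcal G_u$ within $r$ of $f$ is covered by at most $M$ balls of radius $r/2$ with centers in $\mathcal G_u$. Start from $r=D$ and halve until $r<C_1u$. This takes $O(\log(en))$ steps. ∎

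**Lemma 4 (Testing).** *Let $P_\theta$, $\theta\in\{\pm1\}^d$, have pairwise KL divergence at most $d/100$. Let $E_\theta$ be events such that $E_\theta\cap E_{\theta'}=\emptyset$ whenever $\theta,\theta'$ are at Hamming distance at least $d/4$. Then $\min_\theta P_\theta(E_\theta)\le2/3$.*

*Proof.* By Hoeffding's inequality, a maximal $d/4$-separated set has at least $e^{d/8}$ points. For $d\ge16$, Fano's inequality bounds the minimum by $(d/100+\log2)/(d/8)<2/3$. For $d<16$, Pinsker's inequality for the pair $\theta,-\theta$ bounds it by $(1+\sqrt{0.08})/2<2/3$. ∎
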